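# The Worst-Case Complexity of the Column-Wise Update Algorithm for Sparse Stochastic Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The column-wise update algorithm of Xiao, Bai and Ching computes a sparse stochastic factorization $V\approx WH$ of rank $r$ of an $m$-by-$n$ matrix. It accepts the exact minimizer over a column of $W$ only after a sufficient decrease test with parameter $\delta_1$, and its limit is column-wise optimal up to $\delta_1$. We determine the cost of taking $\delta_1$ small.

Fix $r\ge3$ and let $0<\delta_1\le n\min\{\delta_2,1/250\}$, where $\delta_2\le1$ is the corresponding parameter for $H$. In the worst case, the smallest squared stationarity residual over $K$ sweeps has the exact order $n^2F_0/(n+\delta_1K)$, where $F_0$ is the initial cost. The lower bound uses four nonzeros per column of $W$, and its data depend on $K$ and on the parameters.

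We also show that the column-wise error of the limit is at most $\delta_1/s_1$, where $s_1$ is the sparsity level of $W$. This is sharp when $\delta_1\le n$ and $m\ge2s_1$. Finally, for $\delta_1=0$, $\delta_2\le1$ and $r=3$, we construct a $6$-by-$4$ matrix on which the algorithm approaches a cycle of two noncritical points from a relatively open set of feasible initial points.

**Keywords.** Stochastic matrix factorization, sparsity, alternating minimization, worst-case complexity, sufficient decrease

**AMS subject classifications.** 65K05, 90C26, 90C60

## 1 Introduction

Nonnegative matrix factorizations are often computed one column at a time, because the subproblem for a single column has a closed-form solution [5]. This remains true when the columns must be sparse probability vectors, as in topic modeling [8, 11].

In this paper, we consider the sparse stochastic matrix factorization (SSMF) problem. Let $\Omega_m^s$ be the set of probability vectors in $\mathbb R^m$ with at most $s$ nonzero entries. Given a column stochastic matrix $V\in\mathbb R^{m\times n}$ and $r<\min\{m,n\}$, the problem is

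$$\min\ f(W,H)=\tfrac12\|V-WH\|_F^2\quad\text{s.t.}\quad w_1,\dots,w_r\in\Omega_m^{s_1},\quad h_1,\dots,h_n\in\Omega_r^{s_2},\tag{1.1}$$

where $w_i$ and $h_t$ are the columns of $W$ and $H$.

In [11], Xiao, Bai and Ching proposed to minimize exactly over each $w_i$. If the decrease is less than $\delta_1/2$ times the squared length of the step, they take a projected gradient step instead. They proved convergence to a critical point at which no change of a single column of $W$ gains more than $\delta_1$. This favors a small $\delta_1$, and their experiments use $10^{-6}$. They gave no rate of convergence.

Sufficient decrease is the basis of the convergence theory for block methods in [2, 12]. In [9], Powell gave functions of three variables on which exact coordinate minimization approaches a loop of nonstationary points. In [6], Grippo and Sciandrone excluded this for convex constraint sets when there are two blocks, or when the block objectives are strictly quasiconvex. In [1], Bolte and Pauwels gave a smooth convex function for which alternating minimization does not converge. For $\ell_0$-penalized regression, Hazimeh and Mazumder [7] obtained convergence by inserting spacer steps.

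As for rates, for general $L$-smooth functions the squared gradient norm after $K$ gradient steps is of order $LF_0/K$ in the worst case [3, 4]. In [10], Sun and Ye proved lower bounds for cyclic coordinate descent on convex quadratics. We know of no earlier lower bound for the algorithm of [11]. Nor do we know of one showing that the reciprocal of the sufficient decrease parameter, which appears in the standard upper bounds, is attained on a factorization problem.

We prove three results.

* **The rate.** The estimates in [11] bound the squared stationarity residual by $O(n^2F_0/(n+\delta_1K))$ when $r$ is fixed, $\delta_2\le1$ and $\delta_1\le n\delta_2$. Our main result, Theorem 3.6, attains this bound for every $K$ and every $r\ge3$, provided $0<\delta_1\le n/250$, $s_1=4$ and $s_2\ge3$. The gradient of $f$ is $O(n)$-Lipschitz on the feasible set. For $K\ge n/\delta_1$, the algorithm therefore loses a factor of order $n/\delta_1$ against the usual rate $LF_0/K$.
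* **The accuracy.** The error $\delta_1$ in [11] can be improved to $\delta_1/s_1$. It can be improved no further when $\delta_1\le n$ and $m\ge2s_1$ (Theorem 3.2).
* **The case $\delta_1=0$.** For $r=3$ and $\delta_2\le1$, the algorithm can cycle from a relatively open set of initial points, although every column subproblem has a unique solution (Theorem 4.4). For $r\le2$, all accumulation points are critical.

In both of our constructions, each of three columns has one small entry that jumps between two identical rows of $V$ at every sweep. The jumps gain almost nothing, but they keep the middle column away from stationarity. The test measures only the total decrease of a column, so in the lower bound a slow drift of the other entries pays for the jumps. The alternating pattern of three variables is Powell's [9]. The use of a nearly singular matrix with equal off-diagonal entries to slow down a cyclic method appears in [10].

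Throughout, $e_j$ is the $j$th unit vector, $\mathbf 1$ is a vector of ones, and $x(j)$ is the $j$th entry of $x$. We write $P=I_r-\mathbf 1\mathbf 1^T/r$, and $J$ denotes the permutation that exchanges rows 5 and 6.

Section 2 recalls the algorithm. Section 3 determines its accuracy and its worst-case rate. Section 4 treats the case $\delta_1=0$, and Section 5 contains concluding remarks.

## 2 The column-wise update algorithm

### 2.1 Preliminaries

Let $F$ be $f$ plus the indicator function of the feasible set of (1.1), and let $\partial F$ be its limiting subdifferential. At a feasible point, define

$$\sigma(W,H)=\operatorname{dist}(0,\partial F(W,H)),\qquad \Gamma(W,H)=\max_{1\le i\le r}\Gamma_i(W,H),$$

where $\Gamma_i$ is the largest decrease of $f$ obtainable by changing $w_i$ within $\Omega_m^{s_1}$. A point is *critical* if $\sigma=0$, and it is a *column-wise minimum* if $\Gamma=0$.

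Let $\phi$ denote $f$ as a function of the $i$th column alone, and let $L_i=\|H(i,:)\|^2$. If $L_i>0$, then

$$\phi(w)=\tfrac{L_i}2\|w-y\|^2+\text{const},\qquad y=w_i+L_i^{-1}(V-WH)H(i,:)^T.\tag{2.1}$$

We call $y$ the *target* of the column.

**Lemma 2.1.** *Suppose that $w_i$ has exactly $s_1$ positive entries, including those in rows $j$ and $l$. If $(e_j-e_l)^T\nabla_{w_i}f\le-\gamma$ with $0<\gamma\le2L_iw_i(l)$, then $\sigma^2\ge\gamma^2/2$ and $\Gamma\ge\gamma^2/(4L_i)$.*

*Proof.* Near $w_i$, the set $\Omega_m^{s_1}$ coincides with an affine space parallel to $e_j-e_l$. Every normal vector is thus orthogonal to $e_j-e_l$, which gives the first bound. The feasible step $\gamma(e_j-e_l)/(2L_i)$ gives the second. ∎

### 2.2 The algorithm

**Algorithm 1** ([11, Algorithm 2]). Choose a feasible $(W^0,H^0)$ and parameters $\delta_1>0$, $\delta_2>0$, $c\ge1/\delta_2$. One *sweep* maps $(W^k,H^k)$ to $(W^{k+1},H^{k+1})$ as follows, always using the latest values.

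**Step 1.** For $i=1,\dots,r$, keep $w_i$ if $L_i=0$. Otherwise, let $\bar w$ be a projection of the target onto $\Omega_m^{s_1}$. Replace $w_i$ by $\bar w$ if
$$\phi(w_i)-\phi(\bar w)\ge\tfrac{\delta_1}2\|\bar w-w_i\|^2.\tag{2.2}$$
If (2.2) fails, replace $w_i$ by a projection of $w_i-\nabla\phi(w_i)/(L_i+\delta_1)$.

**Step 2.** For $t=1,\dots,n$, let $g=W^T(Wh_t-v_t)$ and $\nu=\min\{c,\|g\|^2/\|Wg\|^2\}$, with $\nu=c$ if $g=0$. Replace $h_t$ by a projection $\bar h$ of $h_t-\nu g$ onto $\Omega_r^{s_2}$ if this decreases $f$ by at least $\frac{\delta_2}2\|\bar h-h_t\|^2$. Otherwise, use $\nu=1/(\|W^TW\|_2+\delta_2)$.

Both branches of Step 1 produce a new column that satisfies (2.2). In Step 2, we always have $1/(r+\delta_2)\le\nu\le c$. In Section 4 we also allow $\delta_1=0$, in which case (2.2) always holds.

Write $F_k=F(W^k,H^k)$, $\sigma_k=\sigma(W^k,H^k)$, $\Delta W=W^{k+1}-W^k$ and $\Delta H=H^{k+1}-H^k$. We use the following known facts.

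**Lemma 2.2** ([11, Lemma 3.6, proof of Lemma 3.8, Theorem 3.11]). *If $\delta_1>0$, then the iterates converge to a critical point, and*

$$F_k-F_{k+1}\ge\tfrac{\delta_1}2\|\Delta W\|_F^2+\tfrac{\delta_2}2\|\Delta H\|_F^2,$$

$$\sigma_{k+1}^2\le r(r+1)(2n+\delta_1)^2\|\Delta W\|_F^2+\big[2(2\sqrt{nr}+\|V\|_2)^2+(\delta_2+2r)^2\big]\|\Delta H\|_F^2.$$

## 3 Complexity analysis

We first find the exact accuracy of the limit. We then prove matching upper and lower bounds on the rate.

### 3.1 Projection onto $\Omega_m^s$ and accuracy of the limit

The projection onto $\Omega_m^s$ can be computed from the $s$ largest entries [8, 11]. We need the following version, which includes uniqueness.

**Lemma 3.1.** *Let $T\subset\{1,\dots,m\}$ have $s$ elements, and suppose that $y(j)>y(l)$ for all $j\in T$, $l\notin T$. Suppose that, for some $\beta$, the vector $w$ that equals $y+\beta\mathbf 1$ on $T$ and vanishes elsewhere is a probability vector. Then $w$ is the unique projection of $y$ onto $\Omega_m^s$.*

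*Proof.* A point of $\Omega_m^s$ with a positive entry outside $T$ has a zero entry in $T$. Exchanging these two entries moves it strictly closer to $y$. Hence every projection is supported in $T$. Among all vectors supported in $T$ with sum one, $w$ is the unique nearest one. ∎

**Theorem 3.2.** *Let $\delta_1>0$. The limit of Algorithm 1 satisfies $\Gamma(W^*,H^*)\le\delta_1/s_1$. If $\delta_1\le n$ and $m\ge2s_1$, then the supremum of $\Gamma(W^*,H^*)$ over all data and initial points equals $\delta_1/s_1$.*

*Proof.* Write $s=s_1$. Each column update $w_i\mapsto w_i^+$ satisfies $\phi(w_i^+)\le\phi(w)+\frac{\delta_1}2\|w-w_i\|^2$ for all $w\in\Omega_m^s$. At the limit, put $w^*=w_i^*$, $L=L_i$ and $g=\nabla\phi(w^*)$. Then

$$g^T(w-w^*)+\tfrac{L+\delta_1}2\|w-w^*\|^2\ge0\qquad\text{for all }w\in\Omega_m^s.\tag{3.1}$$

Thus $g$ is constant on the support $T$ of $w^*$. Subtracting a multiple of $\mathbf 1$ from $g$, we may assume that this constant is zero.

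If $|T|<s$, then (3.1) gives $g\ge0$, and so $\Gamma_i=0$. Otherwise, let $t\le1/s$ be the smallest positive entry of $w^*$. Moving this entry to a row $j\notin T$ in (3.1) gives $g(j)\ge-(L+\delta_1)t$.

Now let $w\in\Omega_m^s$, and let $N$ be the part of its support outside $T$. Then $w$ vanishes in at least $|N|$ rows of $T$. Hence

$$\phi(w)-\phi(w^*)\ge\sum_{j\in N}\Big[-(L+\delta_1)t\,w(j)+\tfrac L2\big(w(j)^2+t^2\big)\Big]\ge-\delta_1t\sum_{j\in N}w(j)\ge-\frac{\delta_1}s.$$

For sharpness, let $0<\delta<\delta_1$, and let $w,w'$ be uniform probability vectors on disjoint sets of $s$ rows. Put

$$v=\tfrac12(1-\delta/n)w+\tfrac12(1+\delta/n)w',\qquad V=v\mathbf 1^T,\qquad W^0=w\mathbf 1^T,\qquad H^0=e_1\mathbf 1^T.$$

The exact minimizer for the first column is $w'$. It gains $\delta/s$, whereas (2.2) requires $\delta_1/s$. The fallback step projects $(\delta_1w+nv)/(n+\delta_1)$, which returns $w$ by Lemma 3.1. The other columns have $L_i=0$. In Step 2, $g$ is a multiple of $\mathbf 1$, so $H$ does not change. The initial point is therefore a fixed point with $\Gamma=\delta/s$. ∎

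### 3.2 Worst-case rate of Algorithm 1

The upper bound is a routine consequence of Lemma 2.2.

**Proposition 3.3.** *Let $\delta_2\le1$ and $0<\delta_1\le n\delta_2$. There is a constant $C_r$, depending only on $r$, such that for all $K\ge1$,*

$$\min_{0\le k\le K}\sigma_k^2\le C_r\,\frac{n^2F_0}{n+\delta_1K}.$$

*Proof.* Since $\|V\|_2\le\sqrt n$, Lemma 2.2 gives $\sigma_{k+1}^2\le C_r'(n^2/\delta_1)(F_k-F_{k+1})$. Summing over $k<K$ bounds the minimum by $C_r'n^2F_0/(\delta_1K)$. In addition, $\sigma_0^2\le\|\nabla f(W^0,H^0)\|_F^2\le2(n+r)F_0$. The smaller of these two bounds gives the claim. ∎

For the lower bound, we construct an explicit trajectory of Step 1 with $H$ held fixed. We then shrink the instance toward a vertex of the simplex, so that Step 2 becomes negligible. Let $m\ge6$, $n\ge4$, $K\ge1$ and $0<\delta_1\le n/250$.

**The parameters.** Put

$$\varepsilon=\frac1{30K},\qquad \omega=6\sqrt{\delta_1/n}<\frac25.$$

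For $\varepsilon'\in[\varepsilon/2,\varepsilon]$, let $a=1-\varepsilon'$, $b=1+\varepsilon$ and $\kappa=\frac1{1+a+b}+\frac1{1+b}\in(0,1)$. By the intermediate value theorem, we can choose $\varepsilon'$ so that

$$(1+\kappa)\Big(\frac1{\varepsilon'}-\frac1\varepsilon\Big)=\kappa.$$

Set $\mu=a/b$ and $\rho=a^2/b$. Then

$$\rho/\mu=a,\qquad\rho/\mu^2=b,\qquad\varepsilon\le1-\mu\le2\varepsilon,\qquad0<1-\rho\le3\varepsilon\le\tfrac1{10}.$$

Define

$$\xi_1=\frac{(1+\kappa)\omega}{\varepsilon'},\qquad\xi_2=-\frac{(1+\kappa)\omega}{\varepsilon},\qquad\xi_3=-\frac{\omega}{1+a+b},\qquad\xi_4=-\frac{\omega}{1+b}.$$

The choice of $\varepsilon'$ gives

$$\xi_1+b\xi_2=\xi_2+a\xi_1=-\omega,\qquad\xi_1+\xi_2=\kappa\omega=-(\xi_3+\xi_4).\tag{3.2}$$

**The factor $H$.** Let $\hat H\in\mathbb R^{3\times n}$ have the entries

$$\hat H(i,t)=\tfrac13+\varsigma\cos\big(2\pi(\tfrac tn+\tfrac i3)\big),\qquad\varsigma^2=\frac{4(1-\rho)}{9(1+2\rho)}.$$

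This matrix is column stochastic, and its entries lie in $(0,2/3)$. Summing the cosines gives

$$\hat H\hat H^T=L\big[(1-\rho)I_3+\rho\mathbf 1\mathbf 1^T\big],\qquad\hat H\mathbf 1=(1+2\rho)L\mathbf 1,\qquad L=\frac n{3(1+2\rho)}>\frac n9.\tag{3.3}$$

**The trajectory.** For an integer $\ell$, let $\langle\ell\rangle\in\{1,2,3\}$ be congruent to $\ell$ modulo 3. Let $j_\ell=5$ for odd $\ell$ and $j_\ell=6$ for even $\ell$. With $M=\xi_1+2$, define the following vectors in $\mathbb R^m$:

$$\begin{aligned}
\bar x_i&=M(e_1+e_2+e_3-e_i)-(2M+1)e_4&&(i=1,2,3),\\
d_\ell&=e_{j_\ell}+\mu^\ell\big(\xi_1e_{\langle\ell-1\rangle}+\xi_2e_{\langle\ell+1\rangle}+\xi_3e_4+\xi_4e_{j_\ell}\big),&&\\
x_\ell&=\bar x_{\langle\ell\rangle}+d_\ell&&(\ell\ge1).
\end{aligned}$$

The vector $x_{3k+i}$ will describe column $i$ after $k$ sweeps. It has sum zero, by (3.2). The support of $x_\ell$ lies in

$$T_\ell=\big(\{1,2,3,4\}\setminus\{\langle\ell\rangle\}\big)\cup\{j_\ell\}.$$

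Its two nonzero entries in rows 1–3 are at least 2, and $x_\ell(j_\ell)\in(4/5,1)$.

**The data.** Put

$$q=-\tfrac16(e_1+e_2+e_3+e_4)+(\tfrac56+\rho)(e_5+e_6),\qquad U=[\bar x_1,\bar x_2,\bar x_3]\hat H+\frac{q\mathbf 1^T}{1+2\rho}.$$

The columns of $U$ have sum zero, and $U$ is nonnegative outside row 4.

Suppose the data are $U$, the right factor is $\hat H$, and the three columns are $x_{\ell-3},x_{\ell-2},x_{\ell-1}$ in their respective positions. By (2.1) and (3.3), the target of column $\langle\ell\rangle$ is

$$y_\ell=\bar x_{\langle\ell\rangle}+q-\rho(d_{\ell-1}+d_{\ell-2}).\tag{3.4}$$

**Lemma 3.4.** *Let $4\le\ell\le3K+3$.*

*(i) On $T_\ell$, the vector $x_\ell-y_\ell$ is constant. Every entry of $y_\ell$ in $T_\ell\setminus\{4\}$ is strictly larger than every entry outside $T_\ell$.*

*(ii) We have $L\big(\|x_{\ell-3}-y_\ell\|^2-\|x_\ell-y_\ell\|^2\big)>\delta_1\|x_\ell-x_{\ell-3}\|^2$.*

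*Proof.* (i) Let $\hat y=y_\ell+(\frac16-\omega\mu^\ell)\mathbf 1$. By (3.2) and (3.4),

$$\begin{aligned}
\hat y(\langle\ell-1\rangle)&=M-\mu^\ell(b\xi_2+\omega)=M+\mu^\ell\xi_1,\\
\hat y(\langle\ell+1\rangle)&=M-\mu^\ell(a\xi_1+\omega)=M+\mu^\ell\xi_2,\\
\hat y(4)&=-(2M+1)-\mu^\ell\big((a+b)\xi_3+\omega\big)=-(2M+1)+\mu^\ell\xi_3,\\
\hat y(j_\ell)&=1-\mu^\ell(b\xi_4+\omega)=1+\mu^\ell\xi_4.
\end{aligned}$$

Thus $\hat y=x_\ell$ on $T_\ell$. Outside $T_\ell$, we have

$$\hat y(j_{\ell-1})=\hat y(j_\ell)+\mu^\ell(b-a)\xi_4<\hat y(j_\ell),\qquad\hat y(\langle\ell\rangle)=-\mu^\ell(b\xi_1+a\xi_2+\omega)<0.$$

The last inequality uses $b\xi_1+a\xi_2>\xi_1+\xi_2>0$. In the rows beyond the sixth, $\hat y<1/6$. This proves (i).

(ii) The vector $Jx_{\ell-3}$ is supported in $T_\ell$ and has sum zero. By (i), it is strictly closer to $y_\ell$ than $x_{\ell-3}$ is. Also by (i), $x_\ell$ is the orthogonal projection of $y_\ell$ onto the space of such vectors. With $D=\|Jx_{\ell-3}-x_\ell\|$, the left-hand side of (ii) therefore exceeds $LD^2$.

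Since $\mu^{\ell-3}\ge1-6K\varepsilon=4/5$ and $1-\mu^3\ge2\varepsilon$, we have

$$D\ge|\xi_2|\,\mu^{\ell-3}(1-\mu^3)\ge\omega.$$

On the other hand,

$$\|x_\ell-x_{\ell-3}\|^2=D^2+2x_\ell(j_\ell)x_{\ell-3}(j_{\ell-3})\le D^2+2.$$

Finally, $L\ge2\delta_1$ and $LD^2/2\ge n\omega^2/18=2\delta_1$. Hence $LD^2\ge\delta_1(D^2+2)$. ∎

The next lemma shows that the middle column stays far from stationarity, while the initial cost is small.

**Lemma 3.5.** *Let $\hat X^k=[x_{3k+1},x_{3k+2},x_{3k+3}]$ and $\ell=3k+2$. There is an absolute constant $C$ such that*

$$(e_{j_\ell}-e_4)^T(\hat X^k\hat H-U)\hat H(2,:)^T<-\frac L2\quad(k\ge0),\qquad\|U-\hat X^0\hat H\|_F^2\le C(n+\delta_1K).$$

*Proof.* By (3.3),

$$(\hat X^k\hat H-U)\hat H(2,:)^T=L\big(d_\ell+\rho(d_{\ell-1}+d_{\ell+1})-q\big).$$

The vectors $d_{\ell\pm1}$ vanish in row $j_\ell$. The first quantity in the lemma, divided by $L$, is therefore

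$$-\rho+\mu^\ell\big(\xi_4-\xi_3(1+a+\rho\mu)\big)\le-\rho+\omega<-\tfrac12.$$

Next, $U-\hat X^0\hat H=q\mathbf 1^T/(1+2\rho)-[d_1,d_2,d_3]\hat H$. The first term has squared norm $O(n)$. The second has squared norm

$$L\rho\,\|d_1+d_2+d_3\|^2+L(1-\rho)\sum_{i=1}^3\|d_i\|^2.$$

In each of rows 1–3, the sum $d_1+d_2+d_3$ has the form $\xi_1\mu^i+\xi_2\mu^{i'}$ with $i,i'\in\{1,2,3\}$. This is $O(\omega)$, because $\xi_1+\xi_2=\kappa\omega$ and $(1-\mu)\xi_1=O(\omega)$. The other rows are $O(1)$.

Moreover, $(1-\rho)\|d_i\|^2=O(\varepsilon+\omega^2/\varepsilon)$. The total is thus $O(n(1+\omega^2/\varepsilon))=O(n+\delta_1K)$. ∎

We can now prove the main result.

**Theorem 3.6.** *There is an absolute constant $c_0>0$ with the following property. Let $r\ge3$, $n>r$, $m\ge\max\{6,r+1\}$, $s_1=4$ and $3\le s_2\le r$. Let $0<\delta_1\le n/250$, $\delta_2>0$, $c\ge1/\delta_2$ and $K\ge1$. Then there exist a stochastic matrix $V\in\mathbb R^{m\times n}$ and a feasible initial point with $F_0>0$ such that Algorithm 1 satisfies*

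$$\sigma_k^2\ge c_0\,\frac{n^2F_0}{n+\delta_1K},\qquad\Gamma(W^k,H^k)\ge c_0\,\frac{nF_0}{n+\delta_1K}\qquad(0\le k\le K).$$

*This holds however ties in the projections are broken.*

*Proof.* Append $r-3$ zero rows to $\hat H$ and $r-3$ zero columns to each $\hat X^k$. For small $\eta>0$, put

$$V=e_4\mathbf 1^T+\eta U,\qquad W^0=e_4\mathbf 1^T+\eta\hat X^0,\qquad H^0=\hat H.$$

Then $V$ is stochastic and $(W^0,H^0)$ is feasible. Write any iterate as $W=e_4\mathbf 1^T+\eta X$. Since $H$ is stochastic,

$$V-WH=\eta(U-XH),\qquad WP=\eta XP.\tag{3.5}$$

We let $\eta\to0$ with all other quantities fixed. We claim that, for $k\le K$,

$$X^k=\hat X^k+o(1),\qquad H^k=\hat H+O(\eta^2),$$

and that $w_i^k$ has support $T_{3k+i}$ for $i\le3$. We use induction over the finitely many individual updates.

*Columns $i\le3$ of $W$.* Consider the update that should produce $x_\ell$. By (3.4) and (3.5), its target is $e_4+\eta(y_\ell+o(1))$, and $L_i\to L$. Row 4 holds the largest entry of the target. Lemmas 3.1 and 3.4(i) show that the exact minimizer is unique, has support $T_\ell$, and equals $e_4+\eta(x_\ell+o(1))$. After division by $\eta^2$, the two sides of (2.2) converge to half of the two sides of the strict inequality in Lemma 3.4(ii). The minimizer is therefore accepted.

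*Columns $i>3$ of $W$.* Here $H(i,:)=O(\eta^2)$, so $\nabla\phi(w_i)=O(\eta^3)$ by (3.5). By (2.2) and the convexity of $\phi$, the column moves by at most $2\|\nabla\phi(w_i)\|/\delta_1=O(\eta^3)$.

*Columns of $H$.* A projection onto $\Omega_r^{s_2}$ is unchanged when a multiple of $\mathbf 1$ is added to its argument. As $h_t$ is feasible, it moves by at most $2\nu\|Pg\|\le2c\|Pg\|$. By (3.5), $Pg=(WP)^T(Wh_t-v_t)=O(\eta^2)$.

This proves the claim. For small $\eta$, all $k\le K$ and $\ell=3k+2$, Lemma 3.5 and (3.3) now give

$$(e_{j_\ell}-e_4)^T\nabla_{w_2}f(W^k,H^k)\le-\eta L_2/2,\qquad L_2=\|H^k(2,:)\|^2\ge n/9.$$

Lemma 2.1 yields $\sigma_k^2\ge\eta^2n^2/648$ and $\Gamma(W^k,H^k)\ge\eta^2n/144$. In particular, $F_0>0$. Finally, $F_0\le C\eta^2(n+\delta_1K)/2$ by (3.5) and Lemma 3.5. ∎

**Remark 3.7.** Fix $r\ge3$, and let $\delta_2\le1$ and $0<\delta_1\le n\min\{\delta_2,1/250\}$. This range contains the values used in [11]. By Proposition 3.3 and Theorem 3.6, for every $0<\theta\le c_0/4$, the worst-case number of sweeps needed to reach $\sigma_k^2\le\theta nF_0$ is

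$$\Theta\Big(\frac n{\delta_1\theta}\Big).$$

For $s_1=4$ and $m\ge8$, Theorem 3.2 then gives an exact trade-off. Dividing the worst-case column-wise error of the limit by some factor multiplies the order of the worst-case number of sweeps by the same factor.

The bounds are relative to $F_0$. The hard instance depends on $K$ and on the parameters, and its initial cost is small.

## 4 Nonconvergence for $\delta_1=0$

We now show that, without the test (2.2), the jumps can continue forever on one fixed matrix. Here $H$ cannot be neglected, so we let its slow convergence drive the jumps. We take $m=6$, $n=4$, $r=s_2=3$, $s_1=4$, $\delta_1=0$ and $0<\delta_2\le1$. Thus $c\ge1$. Auxiliary symbols from Section 3.2 are reused with new meanings.

### 4.1 A linear model

Let $I_i=\{1,2,3,4\}\setminus\{i\}$ and

$$\mathcal E_i=\{(Y,\tau)\in\mathbb R^4\times\mathbb R: Y(i)=0,\ \mathbf 1^TY+\tau=0\}\qquad(i=1,2,3).$$

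For $E=(E_1,E_2,E_3)$ with $E_i=(Y_i,\tau_i)\in\mathcal E_i$, put $\|E\|=\max_i\|E_i\|$. Column indices are read modulo 3.

Given $z\in\mathbb R^4$, define $S(E,z)$ as follows. For $i=1,2,3$ in turn, using the latest values, replace $E_i$ by the orthogonal projection onto $\mathcal E_i$ of

$$-\tfrac1{10}\big(Y_{i+1}+Y_{i+2}+3z,\ \tau_{i+1}\big).$$

The map $S$ is linear, and the triangle inequality gives

$$\|S(E,z)\|\le\tfrac12\max\{\|E\|,\|z\|\}.\tag{4.1}$$

**Lemma 4.1.** *Let $\vartheta=27/517$ and $\lambda=1-\varepsilon$. For all small $\varepsilon>0$, there exist $\hat E$ and $z,z'\in\mathbb R^4$ with $\mathbf 1^Tz=\mathbf 1^Tz'=0$ such that*

$$S(\hat E,z)=\lambda\hat E,\qquad\hat\tau_i=-\vartheta\big(1-(i-1)\varepsilon/3\big)\quad(i=1,2,3).$$

*The vector $q=z+\lambda(\hat Y_1+\hat Y_2+\hat Y_3)/3$ satisfies $z'^Tq=0$ and $5<z^Tq<20$. As $\varepsilon\to0$, $\hat E$ stays bounded, $z\to(1,1,1,-3)^T$ and $z'\to15(-1,0,1,0)^T$.*

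*Proof.* For $\lambda>1/2$, (4.1) shows that $S(E,z)=\lambda E$ has a unique solution, and that $\|\lambda E\|\le\|z\|/2$. This solution is linear in $z$ and continuous in $\lambda$.

Let $\lambda=1$ and $\mathbf 1^Tz=0$, and suppose that $\tau_1=\tau_2=\tau_3=\tau$. The projection equations say that $10Y_i+Y_{i+1}+Y_{i+2}+3z$ equals $11\tau$ on $I_i$. Hence

$$Y_i(4)=\frac{11\tau-3z(4)}{12},\qquad Y_i(l)=\frac{11\tau-3z(l)}{11}\quad(l\le3,\ l\ne i).$$

The conditions $\mathbf 1^TY_i+\tau=0$ force $z=x(1,1,1,-3)^T$ with $\frac{47}{12}\tau+\frac9{44}x=0$, that is, $\tau=-\vartheta x$.

The linear map $z\mapsto(\tau_1,\tau_2,\tau_3)$ from $\mathbf 1^\perp$ to $\mathbb R^3$ is therefore injective, and hence invertible. It remains invertible for $\lambda$ near 1. This gives $z$ and $\hat E$.

Since $\|q-z\|\le\|z\|/2$ and $\|z\|^2\to12$, we have $5<z^Tq<20$. In the limit, $q(1)=q(3)$. With $z_*=15(-1,0,1,0)^T$, we may thus take $z'=z_*-(z_*^Tq/z^Tq)\,z$. ∎

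### 4.2 An attracting cycle

We first choose a small absolute constant $u_0>0$, then a small $\varepsilon$, and then a small $\zeta>0$. Constants in $O(\cdot)$ are absolute, while those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$.

**The cycle.** Define $\eta>0$ by $\varepsilon=2\eta^2z^Tq$, so that $10\eta^2<\varepsilon<40\eta^2$. Put

$$p=(1,-2,1)^T,\qquad p'=(1,0,-1)^T,\qquad Z=zp^T+z'p'^T.$$

As $\varepsilon\to0$, the first three rows of $Z$ tend to $(-14,-2,16)$, $(1,-2,1)$ and $(16,-2,-14)$.

Define $\bar Y=[\bar Y_1,\bar Y_2,\bar Y_3]\in\mathbb R^{4\times3}$ by $\bar Y_i(l)=\eta\,(Z(l,i)-Z(l,l))$ for $l\le3$. Choose its fourth row so that every column has sum $1-\zeta$. Then

$$\bar Y_i(i)=0,\qquad\bar Y_i(l)\ge2\eta\quad(l\in I_i),\qquad\bar YP=\eta Z.$$

Let $\bar W$ have $\bar Y$ as its first four rows, and let its columns have one further entry $\zeta$, in rows $5,6,5$ respectively. Put $\bar h=\mathbf 1/3$ and $\bar H=[I,\bar h]$, where $I$ is the identity of order 3.

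**The data.** Put

$$b=-\tfrac56\mathbf 1+\frac{\zeta\,q}{9\eta\,z^Tq}\in\mathbb R^4,\qquad\alpha=\frac{1-\mathbf 1^Tb}2,\qquad\beta_i=-\frac29-\frac{b(i)}{15}.$$

The columns of $V$ are defined as follows.

* For $i\le3$, the column $v_i$ equals $\bar Y_i+\zeta(\beta_i\mathbf 1-b/3)$ on $I_i$. It is zero in row $i$, and it equals $\zeta(\frac{11}9+\beta_i-\frac\alpha3)$ in rows 5 and 6.
* The column $v_4$ equals $\bar Y\bar h+\zeta b$ in rows 1–4, and it equals $\zeta\alpha$ in rows 5 and 6.

Each column has sum one. As $\zeta\to0$,

$$\alpha\to\tfrac{13}6,\qquad\beta_i\to-\tfrac16,\qquad\beta_i-b(l)/3\to\tfrac19,\qquad\tfrac{11}9+\beta_i-\tfrac\alpha3\to\tfrac13.$$

Thus $V$ is stochastic for small $\zeta$. Note also that $JV=V$.

**Coordinates.** We consider points with $H=[I,h]$, where

$$h=\bar h+\frac\zeta\eta\Big(\frac{up}6+\frac{u'p'}2\Big),\qquad\text{so that}\qquad\bar Y(h-\bar h)=\zeta(uz+u'z').$$

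The column $w_i$ equals $\bar Y_i+\zeta Y_i$ in rows 1–4 and has one further entry $t_i=\zeta(1+\tau_i)$, where $(Y_i,\tau_i)\in\mathcal E_i$. We call $t_i$ the *moving entry*. The moving entries lie in rows $(5,6,5)$ or in rows $(6,5,6)$. In both cases, the point has coordinates $(E,u,u')$.

A *formal sweep* with step size $\nu\in[1/4,1/2]$ acts as follows. For $i=1,2,3$, it transfers the moving entry of $w_i$ to the other one of rows 5 and 6. It then replaces $w_i$ by the nearest vector to its target that has sum one and is supported on these four rows. Finally, it replaces $h$ by $h-\nu Pg$, where $g=W^T(Wh-v_4)$.

**Lemma 4.2.** *On bounded sets of coordinates, a formal sweep is given by*

$$E^+=S(E,uz+u'z'),\qquad u^+=u-6\nu\eta^2z^Tq^+,\qquad u'^+=u'-2\nu\eta^2z'^Tq^+,\tag{4.2}$$

*up to errors $O_\varepsilon\big(\zeta(\|E\|+|u|+|u'|)\big)$. Here $q^+=uz+u'z'+(Y_1^++Y_2^++Y_3^+)/3$.*

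*Proof.* The target of column $i$ is

$$y=w_i+\frac{(v_i-w_i)+h(i)(v_4-Wh)}{1+h(i)^2}.\tag{4.3}$$

When this column is updated, the moving entry of column $i+1$ lies in its new row, and that of column $i-1$ lies in its old row.

At zero coordinates, (4.3) gives

$$y=\bar Y_i+\tfrac9{10}\zeta\beta_i\mathbf 1\ \text{ on }I_i,\qquad y(5)=y(6)=\zeta+\tfrac9{10}\zeta\beta_i,\qquad y(i)=\tfrac3{10}\zeta\,b(i).\tag{4.4}$$

The new column therefore has zero coordinates again. In $Pg$, rows 1–4 contribute $-\zeta\eta Z^Tb=-\zeta^2p/9$. Rows 5 and 6 contribute $\zeta^2P(2,1,2)^T/3=\zeta^2p/9$. Hence $Pg=0$, and the origin is fixed for every $\zeta$ and $\nu$.

Both $(v_i-w_i)/\zeta$ and $(v_4-Wh)/\zeta$ are polynomials in the coordinates and $\zeta$. The formal sweep thus extends smoothly to $\zeta=0$. There $h(i)=1/3$, so (4.3) gives the map $S$. Also, $Pg/\zeta$ becomes $\eta Z^Tq^+$, which gives the other two formulas in (4.2).

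The difference between the map and its value at $\zeta=0$ vanishes both when $\zeta=0$ and at the origin. This gives the error bound. ∎

Let $\mathcal C$ be the set of points whose coordinates satisfy

$$0<u<u_0,\qquad\|E-u\hat E\|<R,\qquad|u'|\,\|z'\|<R,\qquad\text{where }R=\varepsilon u/400.$$

**Lemma 4.3.** *On $\mathcal C$, a sweep of Algorithm 1 is a formal sweep with $\nu=1/3+O(\eta)$, and each column subproblem has a unique solution. The sweep maps $\mathcal C$ into $\mathcal C$, and $u^+\le(1-\varepsilon/2)u$.*

*Proof.* We first study a formal sweep with $\nu=1/3+O(\eta)$. Let $\tilde E=S(E-u\hat E,u'z')$. By (4.1), $\|\tilde E\|\le R/2$. Up to errors $O_\varepsilon(\zeta u)$, Lemma 4.2 gives

$$E^+=\lambda u\hat E+\tilde E,\qquad q^+=uq+u'z'+\tilde y,\qquad\|\tilde y\|\le R/2.\tag{4.5}$$

Since $6\nu\eta^2z^Tq=3\nu\varepsilon$, we obtain $u^+=\lambda u+O(\varepsilon^{3/2}u)$. Hence

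$$(1-2\varepsilon)u\le u^+\le(1-\varepsilon/2)u.$$

Put $\kappa=2\nu\eta^2\|z'\|^2$. As $\|z'\|^2\to450$, we have $6\varepsilon<\kappa<1$. Using $z'^Tq=0$, we find

$$\begin{aligned}
|u'^+|\,\|z'\|&\le(1-\kappa)R+\kappa R/2+O_\varepsilon(\zeta u)<(1-2\varepsilon)R,\\
\|E^+-u^+\hat E\|&\le R/2+O(\varepsilon^{3/2}u)+O_\varepsilon(\zeta u)<(1-2\varepsilon)R.
\end{aligned}$$

The image therefore lies in $\mathcal C$. It remains to show that Algorithm 1 performs this sweep.

*Columns of $W$.* By (4.3), the target in the new row of the moving entry exceeds the target in its old row by

$$\frac{h(i)\big(h(i-1)t_{i-1}-h(i+1)t_{i+1}\big)}{1+h(i)^2}=\frac\zeta{10}\big(\tau_{i-1}-\tau_{i+1}+O_\varepsilon(\zeta u)\big),$$

where the latest values are used. For $i=1,2,3$, the differences $\tau_{i-1}-\tau_{i+1}$ are the successive increments of $\tau_2,\tau_3,\tau_1^+,\tau_2^+$. By (4.5), these four numbers are each within $R$ of

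$$-\vartheta u\,\big(1-\tfrac\varepsilon3,\ \ 1-\tfrac{2\varepsilon}3,\ \ 1-\varepsilon,\ \ (1-\varepsilon)(1-\tfrac\varepsilon3)\big).$$

Each increment is at least $\vartheta\varepsilon u/4-2R>\varepsilon u/200$. So the new row is strictly preferred.

The target differs from (4.4) by $O(\zeta u)$. Its entries on $I_i$ are therefore at least $\eta$, those in rows 5 and 6 are close to $17\zeta/20$, and the one in row $i$ is negative. By Lemma 3.1, the formal update is the unique exact minimizer.

*The first three columns of $H$.* After Step 1, for distinct $i,j\le3$,

$$(w_j-w_i)^T(w_i-v_i)=\tfrac\zeta9\bar Y_j(i)+O(\eta\zeta u)+O_\varepsilon(\zeta^2)>0.\tag{4.6}$$

Here we used that $\bar Y_j-\bar Y_i$ is $O(\eta)$ and has sum $-\bar Y_j(i)$ over $I_i$. By (4.6), the projected gradient step returns $h_i=e_i$ for every step size.

*The last column of $H$.* The residual $Wh-v_4$ is $O(\zeta)$, and its fourth entry $\gamma$ is at least $\zeta/2$. Since $W=e_4\mathbf 1^T+O(\eta)$, we have

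$$g=\gamma\mathbf 1+O(\eta\zeta),\qquad Wg=3\gamma e_4+O(\eta\zeta).$$

The trial step size is thus $\nu=1/3+O(\eta)$. The point $h-\nu Pg$ is positive, so it is the projection. With $\Delta h=-\nu Pg$, the decrease of $f$ is

$$\|\Delta h\|^2/\nu-\tfrac12\|W\Delta h\|^2\ge\|\Delta h\|^2,$$

because $WP=O(\eta)$. The trial step is therefore accepted. ∎

**Theorem 4.4.** *Let $r=s_2=3$, $s_1=4$, $\delta_1=0$, $0<\delta_2\le1$ and $c\ge1/\delta_2$. There exist a stochastic matrix $V\in\mathbb R^{6\times4}$ and a nonempty, relatively open set of feasible initial points with the following properties. From each of these points, every column subproblem of Algorithm 1 has a unique solution, and the iterates have exactly two accumulation points. Neither accumulation point is critical, and neither is a column-wise minimum.*

*Proof.* By Lemma 4.3, an orbit that enters $\mathcal C$ stays there, and its coordinates tend to zero. The rows of the moving entries alternate. The accumulation points are therefore $(\bar W,\bar H)$ and $(J\bar W,\bar H)$.

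At the first of these points,

$$\nabla_{w_2}f=(\bar w_2-v_2)+\tfrac13(\bar W\bar h-v_4).$$

This vector equals $-\zeta\beta_2$ in row 4 and $-\zeta(\frac19+\beta_2)$ in row 6. Lemma 2.1 with $\gamma=\zeta/9$ gives $\sigma>0$ and $\Gamma>0$. The same holds at the second point, since $JV=V$.

Finally, fix a point of $\mathcal C$. At all nearby feasible points, $W$ has the same support. The inequalities that determine Step 1 are strict, so Step 1 is continuous there and has unique minimizers. The update of $h_4$ is accepted as in Lemma 4.3, and it is also continuous.

For $i\le3$, the projection of $h_i-\nu g$ is $e_i$ as soon as $\nu(g(j)-g(i))\ge1-h_i(i)+h_i(j)$ for both $j\ne i$. This holds for $h_i$ near $e_i$, by (4.6) and $\nu\ge1/4$. Since $\mathcal C$ is open in the coordinates, the first sweep maps a whole feasible neighborhood into $\mathcal C$. ∎

The rank in Theorem 4.4 is the smallest possible. The argument is a variant of the one for two blocks in [6].

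**Proposition 4.5.** *If $\delta_1=0$ and $r\le2$, then, for any $V$, $s_1$ and $s_2$, every accumulation point of Algorithm 1 is critical and is a column-wise minimum.*

*Proof.* The values $F_k$ converge. Hence the decrease in each update tends to zero, and $\Delta H\to0$.

The number $\Gamma_1(W^k,H^k)$ is the decrease in the next update, and $\Gamma_r(W^k,H^{k-1})=0$. Each $\Gamma_i$ is uniformly continuous on the compact feasible set. Since $r\le2$, it follows that $\Gamma(W^k,H^k)\to0$.

Let $(W^*,H^*)$ be an accumulation point. Pass to a subsequence along which the step sizes also converge. Each $h_t^*$ is then a projection of $h_t^*-\nu_t\nabla_{h_t}f(W^*,H^*)$ for some $\nu_t>0$. Every block of $-\nabla f(W^*,H^*)$ is thus a Fréchet normal to its constraint set, and so $\sigma(W^*,H^*)=0$. ∎

## 5 Concluding remarks

We have determined how the sufficient decrease parameter governs the column-wise update algorithm for the SSMF. In the parameter ranges stated above, the worst-case column-wise error of the limit is $\delta_1/s_1$. For fixed $r\ge3$, the worst-case number of sweeps needed to reduce $\sigma^2$ to $\theta nF_0$ is of order $n/(\delta_1\theta)$. At $\delta_1=0$, convergence can fail for $r=3$.

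The lower bound concerns this algorithm only, and we have not optimized the constants or run numerical experiments. Two questions remain open. The first is the sharp dependence of the rate on $r$. The second is whether the infinite cycle of Section 4, which uses two equal rows of $V$, can occur for generic data.
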